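# Lower bounds for regret-equal stable matchings with minimum cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a cheapest *regret-equal* stable matching can be found in the Stable Marriage problem with Incomplete lists (SMI). A stable matching is regret-equal if the ranks of its worst-off man and its worst-off woman are as close as possible. Cooper and Manlove, who introduced this notion, find one of minimum cost (sum of ranks) in $O(nm^{2.5})$ time, where $n$ is the number of men and $m$ is the total length of the preference lists. Modern flow algorithms reduce this to $nm^{2+o(1)}$, even for polynomially bounded weights on pairs.

We show that no further polynomial improvement is possible, assuming that satisfiability of branching programs cannot be decided exponentially faster than by exhaustive search. Firstly, minimising cost requires $n^{3-o(1)}$ time when lists have length at most 5, which is tight. For complete lists it requires $n^{4-o(1)}$ time, which leaves a gap of a factor $n$. Secondly, minimising weight requires $(nm^2)^{1-o(1)}$ time at every density, so the optimal exponent of $n$ for complete lists is exactly 5. When weights are written in binary and the running time is polynomial in their length, the second bound needs only the weaker assumption that satisfiability of general circuits is hard in the same sense.

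## 1 Introduction

### 1.1 Background

The Stable Marriage problem is due to Gale and Shapley [7]. In an instance $I$ of SMI there are $n$ men and $n$ women, and each agent strictly ranks some agents of the other side. We write $m$ for the total length of these lists. A mutually acceptable pair *blocks* a matching if each of the two is unmatched or prefers the other to their partner. A matching is *stable* if no pair blocks it. As in [5], we assume that stable matchings assign every agent. All instances constructed below have this property.

The *rank* of an agent in a stable matching $M$ is the position of their partner on their list. The *cost* $c(M)$ is the sum of all $2n$ ranks. The largest rank of a man is $d_U(M)$, and the largest rank of a woman is $d_W(M)$. If acceptable pairs carry integer weights, the *weight* of $M$ is the total weight of its pairs. Cost is a special case of weight.

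A stable matching of minimum weight can be found with one minimum cut computation [12]. One of minimum cost can be found in $O(m^{1.5})$ time [6], and one minimising $\max\{d_U(M),d_W(M)\}$ in linear time [9].

Cooper and Manlove [5] call a stable matching *regret-equal* if it minimises
$$r(M)=|d_U(M)-d_W(M)|.$$
Their Algorithm REDI finds one in $O(d_0nm)$ time, where $d_0=r(M_0)$ and $M_0$ is the man-optimal stable matching. They also find a regret-equal stable matching of minimum cost in $O(nm^{2.5})$ time [5, Section 3.3]. We call this problem **Min-Cost RE**, and its weighted version **Min-Weight RE**.

More recently, Sheng and Yokoi [19] gave a polynomial-time algorithm for a related objective, the gap between the best-off and worst-off agents. Künnemann et al. [15] proved conditional quadratic lower bounds for stable matching problems in which preferences are given succinctly. Here the lists are explicit, and we know of no earlier superlinear lower bound for Min-Cost RE or Min-Weight RE.

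### 1.2 Motivation

Regret-equality looks at only two agents, so it tends to leave a choice. The random instances of [5] with $n=1000$ have 24.5 regret-equal stable matchings on average. Cost is a natural way to choose among them, but the resulting procedure is the slowest of the three in [5]. Cooper and Manlove ask whether their other two running times can be improved, and we consider the same question for this one.

In essence, the procedure guesses a worst-off man, his rank and a worst-off woman, and then solves a minimum cut problem. We ask whether all $O(nm)$ guesses really need separate work.

The choice of hardness assumption needs care. Subexponential algorithms for 3-SAT were announced in October 2026 [4, 16]. They refute the Strong Exponential Time Hypothesis, which concerns CNF formulas of bounded width (see [14]). We therefore start from much more expressive satisfiability problems, as advocated by Abboud et al. [1].

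A *branching program* is an acyclic digraph with a start vertex and two sinks, *accept* and *reject*. Each non-sink vertex reads a variable and has one outgoing arc for each of its two values. A *circuit* consists of arbitrary Boolean gates with two inputs. For a program or circuit with $k$ variables and size $s$, the notation $O^*(\cdot)$ hides factors polynomial in $k+s$.

- **Hypothesis B.** There is no $\delta>0$ for which satisfiability of branching programs can be decided in $O^*(2^{(1-\delta)k})$ time.
- **Hypothesis C.** The same holds for circuits.

Hypothesis B follows from the corresponding statement for Boolean formulas, or for CNF formulas of unbounded width, and it implies Hypothesis C. We know of no refutation of any of these statements. Refuting Hypothesis C would prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [20]. Algorithms are deterministic throughout, but our lower bounds extend to randomised algorithms if the hypotheses do.

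### 1.3 Contribution

We first note that Min-Weight RE can be solved in $nm^{2+o(1)}$ time for polynomially bounded weights. This is a routine update of the procedure in [5]. Our main results are the conditional lower bounds in Table 1. In particular, under Hypothesis B, the exponent 2.5 in $O(nm^{2.5})$ can be lowered to $2+o(1)$ and no further.

| Objective | Instances | Upper bound in [5] | Upper bound here | Lower bound here |
|---|---|---|---|---|
| Cost | lists of length at most 5 | $3.5$ | $3$ | $3$ (tight) |
| Cost | $m\le 3n^\gamma$ | $1+2.5\gamma$ | $1+2\gamma$ | $2+\gamma$ |
| Cost | complete lists | $6$ | $5$ | $4$ |
| Weight | $m\le 3n^\gamma$ | – | $1+2\gamma$ | $1+2\gamma$ (tight) |
| Weight | complete lists | – | $5$ | $5$ (tight) |

**Table 1.** Exponents of $n$, up to $o(1)$, for rational $\gamma\in[1,2]$ and polynomially bounded weights. The lower bounds assume Hypothesis B.

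The closest earlier result is by Krauthgamer and Trabelsi [13]. They derive a cubic lower bound for all-pairs maximum flow in sparse digraphs from Max-CNF-SAT, by dividing the variables among the source, the sink and the cut. Our three-way division for short lists follows theirs.

Going beyond cubic time needs two more ingredients. We fit about $n^2$ evaluations of a program into an instance with about $n$ agents. We also use the common rank of the two worst-off agents to encode a fourth group of variables.

Several components have other precedents:

- Realising a poset by rotations goes back to Irving and Leather [11]; see Cheng and Rosenbaum [3] for bounded lists.
- Our *ladders* are the instances of [11] with many stable matchings.
- Simulating a circuit by geometrically decreasing capacities is due to Goldschlager et al. [8].
- Our way of neutralising earlier stages resembles one used by Saranurak and Wang [18] for partially dynamic flows.

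### 1.4 Structure of the paper

Section 2 recalls rotations, and Section 3 gives the upper bound. Section 4 constructs instances with prescribed rotations, costs and largest ranks. Section 5 describes the reduction and states the lower bounds. Future work is discussed in Section 6. The longer proofs appear in Appendices A–C.

## 2 Structure of stable matchings

Let $M$ be a stable matching. For each man, consider the first woman after his partner on his list who prefers him to her own partner, if there is one. A cyclic sequence of pairs $(m_1,w_1),\dots,(m_h,w_h)$ of $M$ is a *rotation exposed in* $M$ if this woman is $w_{i+1}$ for each $m_i$, with indices taken modulo $h$. *Eliminating* the rotation assigns each $m_i$ to $w_{i+1}$, and gives another stable matching.

A set $X$ of nodes of a digraph is *closed* if no arc leaves it. For node weights $\omega$, write $\omega(X)=\sum_{\rho\in X}\omega(\rho)$. We use the following standard facts [10, Chapters 2 and 3].

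- **(F1)** Every stable matching is reached from $M_0$ by successively eliminating exposed rotations. Every such sequence that ends at the woman-optimal stable matching uses each rotation of the instance exactly once.
- **(F2)** In $O(m)$ time one can build an acyclic digraph on the rotations whose closed sets correspond bijectively, by elimination, to the stable matchings. We direct arcs from a rotation to its predecessors. The rotations involving any one agent form a chain, along which that agent's rank changes monotonically.

## 3 Algorithm to find a minimum-weight regret-equal stable matching

The algorithm has three steps.

1. Find the minimum value $r$ of $r(M)$ using Algorithm REDI.
2. Consider each man $m_i$, each position $a$ on his list, each woman $w_j$ and each $b\in\{a-r,a+r\}$. Find a minimum-weight stable matching, if one exists, in which $m_i$ has rank $a$, $w_j$ has rank $b$, all men have rank at most $a$, and all women have rank at most $b$.
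3. Return the lightest matching found.

The proof of the following theorem is in Appendix A.

**Theorem 1.** *If all weights have $n^{o(1)}$ bits, then Min-Weight RE can be solved in $nm^{2+o(1)}$ time. In particular, so can Min-Cost RE.*

## 4 Instances with prescribed rotations

### 4.1 Description of networks

A *block* is a set of men and women with pairwise disjoint perfect matchings $P_0,\dots,P_L$. Each man ranks his partners in the order $P_0,\dots,P_L$, and each woman ranks hers in the reverse order.

The *nodes of round* $\ell$, for $1\le\ell\le L$, are the cycles of $P_{\ell-1}\cup P_\ell$. Thus each agent lies in exactly one node of each round. There is an *internal arc* from each node of round $\ell+1$ to each node of round $\ell$ with which it shares an agent. We use two kinds of block.

- A *switch* has $L=1$ and a single node, with which we identify it. Its number of men is chosen later.
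- A *ladder of order* $q$, where $q\ge2$ is a power of two, has men and women numbered $0,\dots,q-1$, and $L=q-1$. In $P_\ell$, man $i$ is matched to woman $i\oplus\ell$ (bitwise exclusive or). Each round consists of $q/2$ nodes, each with two men and two women.

A *network* consists of disjoint switches and ladders, integer node weights $\omega$, and a set of further arcs, called *links*, between nodes of different blocks. We require the following.

- **(N1)** The links and internal arcs together form an acyclic digraph.
- **(N2)** A link between two ladders joins corresponding nodes of ladders of the same order.
- **(N3)** For each switch and each ladder, the nodes of the ladder linked to or from the switch lie in a single round.

Let $X$ be closed under internal arcs. The nodes of $X$ containing a given agent are then those of rounds $1,\dots,\ell$, for some $\ell\ge0$. We call $\ell$ the agent's *level*.

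In a *marked* network, at least one ladder is designated an *A-ladder* and at least one other a *B-ladder*. All designated ladders have the same order $p$, and their nodes have weight 0. For a closed set $X$, define
$$\alpha(X)=\text{the largest level of a man in an A-ladder},$$
$$\beta(X)=p-1-(\text{the smallest level of a woman in a B-ladder}).$$
We call $X$ *aligned* if $\alpha(X)=\beta(X)$ and this number is odd.

### 4.2 Realising a network

An instance *realises* a marked network if there is a bijection $X\mapsto M_X$ from closed sets to stable matchings, with $M_\emptyset=M_0$, such that
$$c(M_X)=c(M_0)+\omega(X),\qquad r(M_X)=0\iff X\text{ is aligned}.$$
If an aligned set exists, then Min-Cost RE on this instance finds an aligned set of minimum weight.

The next two lemmas are proved in Appendix B. In both, the instance is built in time linear in its size.

**Lemma 2.** *Consider a marked network with $S$ switches and $Q$ men in ladders. Suppose that all ladders have order at most $q$, and that each ladder node $\rho$ meets at most $\Delta$ links and has $|\omega(\rho)|\le\Delta$, where $\Delta\ge1$. Let $D$ be the number of links plus the total absolute weight of the switches. Then the network is realised by an instance with*
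$$n=O(S+Q+D/q+q\Delta),\qquad m=O(nq\Delta).$$
*The instance still realises the network if isolated couples are added, or if lists are completed by appending the missing agents.*

*Moreover, given any integer node weights $\omega'$, we can compute pair weights of absolute value at most $\sum_\rho|\omega'(\rho)|$ under which each $M_X$ has weight $\omega'(X)$.*

**Lemma 3.** *A marked network whose ladders all have order 2 is realised by an instance with lists of length at most 5 and $d_0=1$. Its size is linear in the sum of the number of nodes, the number of links and the total absolute weight.*

## 5 Lower bounds for regret-equal stable matchings

### 5.1 Description of the reduction

Let $C$ be a branching program or a circuit. We first express one evaluation of $C$ as a problem about closed sets. The proofs for Sections 5.1 and 5.2 are in Appendix C.

**Lemma 4.** *In $O^*(1)$ time we can construct an acyclic digraph $G$ with node weights $\omega_\xi(\sigma)$, each an affine function of $\xi\in\{0,1\}^k$ with integer coefficients, such that for every $\xi$:*

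1. *$\omega_\xi(V(G))=0$;*
2. *$G$ has a closed set of negative weight if and only if $C(\xi)=1$.*

*The coefficients have absolute value $O^*(1)$ if $C$ is a branching program, and have $O^*(1)$ bits if $C$ is a circuit.*

**Dividing the variables.** Let $T,q,N$ be powers of two with $2\le 2T\le q\le N$ and $TN^3q\ge2^k$. After adding unused variables, divide the variables into four groups having $T$, $N$, $N$ and $Nq$ assignments. We denote assignments to these groups by $t$, $u$, $v$ and $z$, and number the first kind $t=1,\dots,T$.

A worst-off man will choose $u$, a worst-off woman will choose $v$, and their common rank will determine $t$. Minimising the weight will search over $z$.

Let $J_A$ be the set of literals of the first two groups, let $J_B$ be that of the third, and let $J=J_A\cup J_B$. Let $a(t,u)\subseteq J_A$ and $b(v)\subseteq J_B$ be the sets of true literals. Replacing $\xi_i$ by $1-\bar\xi_i$ wherever its coefficient is positive, we can write
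$$\omega_{(t,u,v,z)}(\sigma)=\kappa_{\sigma,z}-\sum_{j\in a(t,u)\cup b(v)}\mu_{\sigma,j},\tag{1}$$
with integers $\kappa_{\sigma,z}$ and $\mu_{\sigma,j}\ge0$.

**Searching over $z$.** Let $F$ be a disjoint union of $\lceil Nq/\binom q2\rceil$ ladders of order $q$. It has $O(N)$ men and at least $Nq$ nodes. Label each node $f$ with an assignment $z(f)$, using every assignment at least once. The network $H$ consists of:

- a switch $j$ of weight 0 for each $j\in J$;
- a copy of $F$ for each $\sigma\in V(G)$, in which the copy $f_\sigma$ of $f$ has weight $\kappa_{\sigma,z(f)}$;
- a copy of $F$ for each $(\sigma,j)\in V(G)\times J$, in which the copy $f_{\sigma,j}$ of $f$ has weight $-\mu_{\sigma,j}$.

For every $f$, add links $f_\sigma\to f_{\sigma'}$ for all arcs $\sigma\to\sigma'$ of $G$, and links $f_{\sigma,j}\to f_\sigma$ for all $\sigma$ and $j$. If $f$ is in round 1, also add the links $f_{\sigma,j}\to j$.

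Each node $f$ thus carries one evaluation of $C$. Evaluations on the same ladder share agents and so are not independent. However, part 1 of Lemma 4 lets a closed set pass through an evaluation at no cost.

**Lemma 5.** *For all $t,u,v$, the network $H$ has a closed set $Y$ of negative weight with $Y\cap J=a(t,u)\cup b(v)$ if and only if $C(t,u,v,z)=1$ for some $z$.*

**Choosing $t$, $u$ and $v$.** Let $K$ be one more than the total absolute weight of $H$. To add a *penalty* from a switch $\rho$ to a switch $\tau$, increase the weight of $\rho$ by $2K$, and create a switch of weight $-2K$ with links to $\rho$ and $\tau$.

A penalty contributes $2K$ to a closed set that contains $\rho$ but not $\tau$. To any other closed set it contributes at least 0, and exactly 0 if the new switch is included whenever its links allow.

We extend $H$ to a marked network $H'$ as follows.

1. Add $N/T$ A-ladders and $N/T$ B-ladders of order $p=2T$. Each family has $N$ nodes per round. Name the A-nodes of round $2t-1$ as $A_{t,u}$, and the B-nodes of round $p-2t+1$ as $B_{t,v}$.
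2. Add switches $g_{t,j}$ and $h_{t,j}$, initially of weight 0, for all $t$ and all $j\in J$. Add links $A_{t,u}\to g_{t,j}$ for $j\in a(t,u)$, and $h_{t,j}\to B_{t,v}$ for $j\in J_B\setminus b(v)$.
3. For $t<T$ and all $j,j'\in J$, add links $g_{t+1,j}\to g_{t,j'}$ and $h_{t,j}\to h_{t+1,j'}$.
4. For all $t$ and $j$, add penalties from $g_{t,j}$ to $j$ and from $j$ to $h_{t,j}$. We call these the penalties of *stage* $t$.
5. For $t<T$, add a switch $e_t$ of weight $-2K|J|$, with a link to one A-node of round $2t$.
6. Increase the weight of each $j\in J_A$ by $K$, and decrease that of each $j\in J_B$ by $K$.

Conditions (N2) and (N3) hold by construction. For (N1), list the parts in the order: penalty switches, switches $e_t$, A-ladders, switches $g_{t,j}$, switches $h_{t,j}$, B-ladders, $H$. Each part is acyclic, and all links between parts go forwards.

### 5.2 Correctness proof and time complexity

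**Proposition 6.** *The network $H'$ has an aligned set. It has an aligned set of weight less than $\theta=K(|J_A|-|J_B|)/2$ if and only if $C$ is satisfiable.*

Combining this with Lemmas 2 and 3 gives our main results. In both theorems, $\varepsilon>0$ and the rational number $\gamma\in[1,2]$ are fixed.

**Theorem 7.** *Under Hypothesis B, Min-Cost RE cannot be solved*

1. *in $O(n^{3-\varepsilon})$ time on instances with lists of length at most 5;*
2. *in $O(n^{2+\gamma-\varepsilon})$ time on instances with $m\le3n^\gamma$;*
3. *in $O(n^{4-\varepsilon})$ time on instances with complete lists.*

**Theorem 8.** *Consider Min-Weight RE on instances with $m\le3n^\gamma$.*

1. *Under Hypothesis B, it cannot be solved in $O(n^{1+2\gamma-\varepsilon})$ time, even if all weights lie in $\{0,\dots,n^3\}$.*
2. *Under Hypothesis C, it cannot be solved in $n^{1+2\gamma-\varepsilon}\lambda^{O(1)}$ time, where $\lambda$ is the maximum number of bits in a weight.*

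*For $\gamma=2$, where the exponent is $5-\varepsilon$, both statements hold for complete lists.*

### 5.3 Regret-equal stable matchings without costs

Algorithm REDI takes $O(n^2)$ time on lists of bounded length. Lemma 3 shows that this exponent is also optimal, under the stronger assumption that CNF satisfiability with unbounded width is hard.

**Proposition 9.** *Let $0<\varepsilon\le1$. Suppose that a regret-equal stable matching can be found in $O(n^{2-\varepsilon})$ time when lists have length at most 5 and $d_0=1$. Then satisfiability of CNF formulas of arbitrary width can be decided in $O^*(2^{(1-\varepsilon/2)k})$ time.*

*Proof.* Take an A-ladder of order 2, with single node $A_u$, for each assignment $u$ to one half of the variables. Take a B-ladder of order 2, with node $B_v$, for each assignment $v$ to the other half. For each clause add a switch $\rho$ of weight 0. Add the link $A_u\to\rho$ if $u$ does not satisfy the clause, and $\rho\to B_v$ if $v$ does not.

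An aligned set exists if and only if some $A_u$ has no path to some $B_v$, that is, if and only if the formula is satisfiable. Lemma 3 gives an instance with $n=O^*(2^{k/2})$ in which this holds precisely when a regret-equal stable matching has $r(M)=0$. ∎

## 6 Future work

Under Hypothesis B, we have determined the exponent of Min-Cost RE for lists of length at most 5, and that of Min-Weight RE at every density. We have not determined the exponent of Min-Cost RE for complete lists, which lies between 4 and 5. With $T=q/2$ and $q=N$, the penalties in $H'$ have total weight about $n^3$, whereas costs never exceed $2n^2$. Closing the gap therefore needs either a different reduction or an algorithm that exploits small total weight. It also remains open whether Theorem 7(1) holds for lists of length 3 or 4.

## A Algorithm correctness and time complexity proof

**Proof of Theorem 1.** Step 1 takes $O(d_0nm)=O(nm^2)$ time. Step 2 considers at most $2nm$ families of stable matchings, and their union is exactly the set of regret-equal stable matchings. It remains to optimise over one family.

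By (F2), an upper or lower bound on one agent's rank is always true, is always false, or is equivalent to the presence or absence of one particular rotation. So in $O(m)$ time we either discard the family or describe it by sets of forced and forbidden rotations.

Let $\omega(\rho)$ be the change in weight caused by eliminating $\rho$. Following [12, 17], give the arcs of the digraph in (F2) infinite capacity, and add a source, a sink and these arcs:

- an arc of capacity $-\omega(\rho)$ from the source to each $\rho$ with $\omega(\rho)<0$;
- an arc of capacity $\omega(\rho)$ to the sink from each $\rho$ with $\omega(\rho)>0$;
- arcs of infinite capacity from the source to the forced rotations, and from the forbidden rotations to the sink.

The finite cuts correspond to the closed sets $X$ of the family, and have capacity $\omega(X)$ plus a constant. Infinity may be replaced by $1+\sum_\rho|\omega(\rho)|$.

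A maximum flow in a digraph with $O(m)$ arcs and polynomially bounded integer capacities can be found deterministically in $m^{1+o(1)}$ time [2]. Capacity scaling extends this to capacities with $n^{o(1)}$ bits. The total time is therefore $nm^{2+o(1)}$. ∎

## B Correctness proofs for the realisation of networks

Both constructions start from the preference lists of the blocks. The *gap* of an agent at a node $\rho$ is the part of their list strictly between their two partners in $\rho$. Gaps are initially empty. We make the following changes.

- **Links.** For each link $\rho\to\tau$, choose a man $x$ of $\rho$ and a woman $y$ of $\tau$, using different pairs for different links. Insert $y$ into the gap of $x$ at $\rho$, and $x$ into the gap of $y$ at $\tau$.
- **Padding.** Add *dummy* couples, whose members rank each other first. A dummy may be inserted into any gap, or at the head of a non-dummy's list. The owner of that list is then appended to the dummy's list.
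- **Completion.** Optionally, append all missing agents to the end of every list.

Let $X$ be closed under internal arcs. Define $M_X$ by keeping dummy couples together and giving each agent of level $\ell$ their partner in $P_\ell$. This is a perfect matching. Indeed, two partners in $P_\ell$ share their nodes of rounds $\ell$ and $\ell+1$, where these exist, so one has level $\ell$ exactly when the other does.

**Lemma 10.** *The map $X\mapsto M_X$ is a bijection from closed sets to stable matchings, and $M_\emptyset=M_0$. Adding a node $\rho$ to $X$ changes the cost by the total size of the men's gaps at $\rho$ minus the total size of the women's gaps at $\rho$.*

*Proof.* Let $X$ be closed under internal arcs. Pairs involving a dummy do not block $M_X$, and nor do pairs added by completion. Suppose that $(x,y)\in P_\ell$ and that the man $x$ prefers $y$ to his partner. Then their common node of round $\ell+1$ is in $X$, so $y$ prefers her partner to $x$. Finally, the pair chosen for a link $\rho\to\tau$ blocks $M_X$ exactly when $\rho\in X$ and $\tau\notin X$. Hence $M_X$ is stable if and only if $X$ is closed.

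Dummy couples belong to every stable matching. In $M_\emptyset$ each other man has his first non-dummy choice, so $M_\emptyset=M_0$. In the same way, the set of all nodes gives the woman-optimal stable matching.

By (N1), we can add the nodes one at a time while keeping the current set $X$ closed. Suppose that $\rho$, of round $\ell$, is added next. All its agents have level $\ell-1$. Let $x$ be a man of $\rho$. Each woman in his gap at $\rho$ is a dummy or comes from a link $\rho\to\tau$ with $\tau\in X$, so she prefers her partner to $x$. His partner in $P_\ell$ has level $\ell-1$, so she prefers $x$ to her partner. Thus $\rho$ is a rotation exposed in $M_X$, and eliminating it gives $M_{X\cup\{\rho\}}$. By (F1), the nodes are all the rotations of the instance.

Now take any stable matching, and a sequence of eliminations leading to it from $M_0$. A node of round $\ell$ can be eliminated only when its agents have their partners in $P_{\ell-1}$. By induction, the eliminated set $X$ is closed under internal arcs and the matching reached is $M_X$. By the first paragraph, $X$ is closed. Different sets give different levels, so the map is a bijection.

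Eliminating $\rho$ increases the rank of each of its men by one plus the size of his gap. It decreases the rank of each of its women by one plus the size of hers. As $\rho$ has equally many men and women, the cost formula follows. ∎

**Proof of Lemma 2.** Give a switch $\rho$ that meets $\deg\rho$ links
$$2+\lceil(\deg\rho+|\omega(\rho)|)/q\rceil$$
men, and as many women.

*Choosing pairs for links.* At a switch, spread the links so that each agent is used at most $q$ times. For a link between corresponding ladder nodes of round $\ell$, use a man $i$ of the first node and woman $i\oplus\ell$ of the second. Make all other choices arbitrarily.

A chosen pair determines the two blocks and the direction of its link. It also determines the link itself:

- between two switches there is only one candidate;
- between a switch and a ladder, (N3) shows that the ladder agent determines the ladder node;
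- between two ladders, the pair determines $i$ and $\ell$.

So different links receive different pairs.

*Setting costs.* Pad the gaps as follows.

- At a switch $\rho$, pad every gap to size $q$. Insert $|\omega(\rho)|$ further dummies, at most $q$ per gap, into men's gaps if $\omega(\rho)>0$ and into women's gaps otherwise.
- At a node $\rho$ of an undesignated ladder, pad all four gaps to size $\Delta$. Insert $|\omega(\rho)|$ further dummies into one man's gap if $\omega(\rho)>0$, and into one woman's gap otherwise.
- In an A-ladder, pad all gaps to size $\Delta+1$.
- In a B-ladder, pad all gaps to size $\Delta$ in odd rounds and $\Delta+2$ in even rounds.

Lemma 10 gives $c(M_X)=c(M_0)+\omega(X)$.

*Setting the largest ranks.* At this point every non-dummy list has length at most $R=4q\Delta$, and dummies always have rank 1. Pad the heads of lists so that a man of an A-ladder has rank $R$ at level 0, and a woman of a B-ladder has rank $R+1$ at level $p-1$. Since $p$ is even, the gap sizes give
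$$d_U(M_X)=R+(\Delta+2)\alpha(X),$$
$$d_W(M_X)=R+(\Delta+2)\beta(X)+\begin{cases}1&\text{if }\beta(X)\text{ is even},\\0&\text{otherwise.}\end{cases}$$
These are equal exactly when $X$ is aligned.

*Size.* There are $O(S+Q+D/q)$ non-dummy agents, each with a list of length $O(q\Delta)$. A common pool of $O(q\Delta)$ dummy couples therefore suffices. Apart from the dummy couples themselves, every acceptable pair involves a non-dummy, so $m=O(nq\Delta)$. Isolated couples are unused dummies, and completion is covered by Lemma 10. Neither changes the rank of any existing agent.

*Pair weights.* Start with all weights 0. For each node $\rho$, of round $\ell$ say, choose one of its men and add $\omega'(\rho)$ to his pairs in $P_\ell,\dots,P_L$. This contributes $\omega'(\rho)$ to the weight of $M_X$ exactly when $\rho\in X$. ∎

**Proof of Lemma 3.** Every block has a single node. Implement each node $\rho$ as a switch with $\deg\rho+|\omega(\rho)|+3$ men and as many women. Use each agent for at most one link, and use a fresh dummy couple for each padding entry. Pad as follows.

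- Make $\deg\rho$ men and $\deg\rho$ women, including all those used for links, have gaps of size 1.
- Give gaps of size 1 to $|\omega(\rho)|$ further men if $\omega(\rho)>0$, and to $|\omega(\rho)|$ further women otherwise.
- At an A-node, give one further man a gap of size 3, and three further women gaps of size 1. At a B-node, do the same with the sexes exchanged.

Finally, add a block with $L=0$, consisting of one man and one woman, and place three dummies at the head of the man's list. This block has no nodes, and the man always has rank 4.

All lists have length at most 5, and Lemma 10 gives $c(M_X)=c(M_0)+\omega(X)$. We have $d_U(M_X)=5$ if $\alpha(X)=1$, and $d_U(M_X)=4$ otherwise. We have $d_W(M_X)=5$ if $\beta(X)=1$, and $d_W(M_X)\le3$ otherwise. Hence $r(M_X)=0$ exactly when $X$ is aligned. Taking $X=\emptyset$ gives $d_0=1$. ∎

## C Correctness proofs for the reduction

### C.1 Evaluating a program or circuit

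**Proof of Lemma 4.** We first construct a function of auxiliary Boolean variables $y$ of the form
$$E_\xi(y)=\phi_0(\xi)+\sum_i\phi_i(\xi)\,y_i-\sum_{i<i'}\phi_{ii'}(\xi)\,y_iy_{i'},\tag{2}$$
such that $\min_yE_\xi(y)<0$ exactly when $C(\xi)=1$. Each $\phi$ will be affine with integer coefficients, and each $\phi_{ii'}$ will be non-negative on $\{0,1\}^k$.

*Branching programs.* We may assume that the start vertex is not a sink. Take a variable $y_i$ for each vertex $i$, and substitute $y_{\rm start}=1$ and $y_{\rm reject}=0$. For an arc $e$, let $\chi_e(\xi)$ be 1 if $\xi$ agrees with its label, and 0 otherwise. This is affine in $\xi$. Put
$$E_\xi(y)=-1+\sum_{e=(i,i')}\chi_e(\xi)\,y_i(1-y_{i'}).$$
If $C$ rejects $\xi$, then for every $y$ some arc of the computation path contributes 1, so $E_\xi(y)\ge0$. If $C$ accepts, the indicator vector of the computation path has value $-1$.

*Circuits.* Number the gates $1,\dots,s$ in topological order, with gate $s$ as the output. For each gate $g$ take four variables $y_{g,i,i'}$, where $i,i'\in\{0,1\}$. The *correct* value of $y_{g,i,i'}$ is 1 if the inputs of $g$ under $\xi$ are $(i,i')$, and 0 otherwise.

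For each wire $x$, define expressions $V_{x,0}$ and $V_{x,1}$ as follows. If $x$ carries an input $\xi_l$, they are $1-\xi_l$ and $\xi_l$. If $x$ is the output of gate $g$, then $V_{x,o}$ is the sum of the $y_{g,i,i'}$ for which $g$ maps $(i,i')$ to $o$. For a gate $g$ with input wires $x$ and $x'$, put
$$E_g=1+\sum_{i,i'}y_{g,i,i'}\,(3-2V_{x,i}-2V_{x',i'}).$$
With "out" denoting the output wire, let
$$E_\xi=\sum_{g=1}^s10^{s+1-g}E_g-V_{{\rm out},1}.$$
This has the form (2).

Suppose that some variable is incorrect, and let $g$ be the first gate that has one. As all earlier gates are correct, the bracket in $E_g$ equals $-1$ for the true input pair of $g$, and is at least 1 for the other three pairs. Correcting one variable of $g$ therefore decreases $E_g$ by at least 1. It leaves earlier terms unchanged, changes each later $E_{g'}$ by at most 8, and changes $V_{{\rm out},1}$ by at most 1. Since
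$$8\sum_{g'>g}10^{s+1-g'}+1<10^{s+1-g},$$
the value of $E_\xi$ decreases. So the minimum is attained at the correct values, where every $E_g=0$ and $E_\xi=-C(\xi)$.

*The digraph.* Given (2), create:

- a node of weight $\phi_i(\xi)$ for each variable $y_i$;
- a node of weight $-\phi_{ii'}(\xi)$ for each product, with arcs to the nodes of its two variables;
- a node $\bot$ of weight $\phi_0(\xi)$, with an arc to it from each of the preceding nodes;
- a node $\top$, with an arc to every other node, whose weight makes the total weight 0.

The empty set and $V(G)$ have weight 0. Every other closed set contains $\bot$ but not $\top$. Once its variable nodes are fixed according to $y$, its weight is least when every permitted product node is included, and then equals $E_\xi(y)$. Both parts of the lemma follow, and the bounds on the coefficients can be read off from the two constructions. ∎

### C.2 Correctness of the networks

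**Proof of Lemma 5.** Fix $t,u,v$, and put $J^*=a(t,u)\cup b(v)$. Let $Y$ be closed with $Y\cap J=J^*$. For each node $f$ of $F$, the set $Y_f=\{\sigma:f_\sigma\in Y\}$ is closed in $G$.

If $f_{\sigma,j}\in Y$, then $\sigma\in Y_f$. Also $j\in J^*$, because internal arcs lead from $f_{\sigma,j}$ to a node of round 1, which is linked to $j$. Since $\mu_{\sigma,j}\ge0$, equation (1) gives
$$\omega(Y)\ge\sum_f\omega_{(t,u,v,z(f))}(Y_f).\tag{3}$$
Equality holds if $Y$ contains every $f_{\sigma,j}$ with $\sigma\in Y_f$ and $j\in J^*$. If $\omega(Y)<0$, then some term of (3) is negative, and Lemma 4 gives $C(t,u,v,z(f))=1$.

Conversely, suppose that $C(t,u,v,z(f))=1$. Let $Y_f$ be a closed set of $G$ of negative weight under this assignment. Put $Y_{f'}=V(G)$ for each $f'$ in an earlier round of the same ladder, and $Y_{f'}=\emptyset$ for every remaining $f'$. Let $Y$ consist of $J^*$ together with all nodes $f'_\sigma$ and $f'_{\sigma,j}$ such that $\sigma\in Y_{f'}$ and $j\in J^*$.

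This set respects every link. In each copy of the ladder it contains either nothing, or all the earlier rounds and possibly the copy of $f$. So it also respects internal arcs. Equality holds in (3), and by part 1 of Lemma 4 every term except that of $f$ is zero. Hence $\omega(Y)<0$. ∎

**Proof of Proposition 6.** Write $\omega_H$ for the original weights of $H$, and $\omega$ for the weights of $H'$.

Let $X$ be aligned, with $\alpha(X)=\beta(X)=2t-1$. Then $A_{t,u}\in X$ for some $u$, and $B_{t,v}\notin X$ for some $v$. Put $a=a(t,u)$, $b=b(v)$ and $J_X=X\cap J$. Let $Y$ be the part of $X$ in $H$, which is closed in $H$.

By step 2, $g_{t,j}\in X$ for $j\in a$, and $h_{t,j}\notin X$ for $j\in J_B\setminus b$. Both index sets are non-empty. So by step 3, $g_{i,j}\in X$ and $h_{i,j}\notin X$ for all $i<t$ and $j\in J$. We now bound the contributions to $\omega(X)$.

- *Stages $i<t$.* For each $j$, one of its two penalties contributes $2K$, whether or not $j\in X$. So each such stage contributes at least $2K|J|$.
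- *Switches $e_i$.* If $e_i\in X$, then $2i\le\alpha(X)$, so $i<t$. These switches and the stages $i<t$ therefore contribute at least 0 together.
- *Stage $t$.* Its penalties contribute at least $2K|a\setminus J_X|+2K|J_X\cap(J_B\setminus b)|$.
- *Stages $i>t$.* These contribute at least 0.
- *Step 6.* This contributes $K|J_X\cap J_A|-K|J_X\cap J_B|$.

With $\triangle$ denoting symmetric difference, we have
$$2|a\setminus J_X|+|J_X\cap J_A|=|a\,\triangle\,(J_X\cap J_A)|+|a|,$$
$$2|J_X\cap(J_B\setminus b)|-|J_X\cap J_B|=|b\,\triangle\,(J_X\cap J_B)|-|b|.$$
Since $K(|a|-|b|)=\theta$, it follows that
$$\omega(X)\ge\theta+\omega_H(Y)+K\,|J_X\,\triangle\,(a\cup b)|.\tag{4}$$
Suppose that $\omega(X)<\theta$. As $\omega_H(Y)>-K$, inequality (4) forces $J_X=a\cup b$ and $\omega_H(Y)<0$. By Lemma 5, $C$ is satisfiable.

Conversely, take any $t,u,v$ and any closed set $Y$ of $H$. Let $X$ consist of $Y$ and the following nodes:

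- all A-nodes of rounds before $2t-1$, together with $A_{t,u}$;
- all B-nodes of rounds up to $p-2t+1$, except $B_{t,v}$;
- the $g_{i,j}$ with $i<t$, and the $g_{t,j}$ with $j\in a(t,u)$;
- the $h_{i,j}$ with $i>t$, and the $h_{t,j}$ with $j\in J_A\cup b(v)$;
- the $e_i$ with $i<t$;
- each penalty switch whose two links end at nodes already chosen.

The chosen A-nodes link only to chosen switches $g_{i,j}$. A switch $h_{i,j}$ with $i>t$ links only to B-nodes of rounds before $p-2t+1$, and no chosen $h_{t,j}$ links to $B_{t,v}$. The links of steps 3 and 5 and the internal arcs are respected by construction, and no link leaves $H$. So $X$ is closed. Also $\alpha(X)=\beta(X)=2t-1$, so $X$ is aligned.

For this $X$, every estimate leading to (4) is an equality. Taking $Y=\emptyset$ shows that an aligned set exists. If $C(t,u,v,z)=1$ for some $z$, then taking $Y$ from Lemma 5 gives $\omega(X)=\theta+\omega_H(Y)<\theta$. ∎

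### C.3 Time complexity

We use the following counts, which hold because $2T\le q\le N$ and $G$ and $J$ have size $O^*(1)$.

- $H'$ has $O^*(T)$ switches, $O^*(N)$ men in ladders, and $O^*(Nq)$ nodes and links. It can be built in $O^*(Nq)$ time.
- Each ladder node meets $O^*(1)$ links.
- If $C$ is a branching program, each ladder node has absolute weight $O^*(1)$. Hence $K=O^*(Nq)$, and the total absolute weight of $H'$ is $O^*(TNq)$.
- If $C$ is a circuit, all weights have $O^*(1)$ bits.

In both proofs we assume that $\varepsilon\le1$. Once $N$ is chosen, we let $q$ be the least power of two with $q\ge\max\{2,N^{\gamma-1}\}$. Then $q\le N$ and $q\le2N^{\gamma-1}$.

We also use a padding step. Suppose that an instance has at most $\Gamma N$ men and total list length at most $\Gamma N^\gamma$, for an integer $\Gamma=O^*(1)$. Add isolated couples until $n=\Gamma N$. Then $m\le\Gamma N^\gamma+2n\le3n^\gamma$. If $\gamma=2$, we also complete the lists, which takes $O^*(N^2)$ time and gives $m=2n^2$.

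**Proof of Theorem 7.** Let $C$ be a branching program. Take $T=1$, and let $N\ge2$ be the least power of two with $N^{2+\gamma}\ge2^k$. Then $TN^3q\ge2^k$, as required.

For parts 2 and 3, apply Lemma 2 to $H'$, with $\Delta=O^*(1)$ and $D=O^*(Nq)$. This gives $n=O^*(N)$ and $m=O^*(N^\gamma)$, and we then apply the padding step. For part 1, take $\gamma=1$, so that $q=2$, and apply Lemma 3 instead. Again $n=O^*(N)$.

By Proposition 6, an aligned set exists, so the regret-equal stable matchings are exactly the $M_X$ with $X$ aligned. The cheapest of them has cost less than $c(M_0)+\theta$ if and only if $C$ is satisfiable.

The instance and this threshold are computed in $O^*(N^\gamma)$ time. An algorithm with any of the stated running times would therefore decide satisfiability in time
$$O^*(N^{2+\gamma-\varepsilon})=O^*\big(2^{(1-\varepsilon/(2+\gamma))k}\big),$$
contradicting Hypothesis B. ∎

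**Proof of Theorem 8.** Let $N\ge2$ be the least power of two with $N^{1+2\gamma}\ge2^{k+1}$, and take $T=q/2$. Then $TN^3q\ge2^k$.

Apply Lemma 2 to $H'$ with all node weights replaced by 0. This gives $n=O^*(N)$ and $m=O^*(N^\gamma)$, for circuits as well as for branching programs. Apply the padding step. Then use the last part of Lemma 2, with the true weights $\omega$ of $H'$, to give each $M_X$ weight $\omega(X)$.

Let $\Omega$ be the total absolute weight of $H'$. Add $\Omega$ to the weight of every pair, so that all weights lie in $\{0,\dots,2\Omega\}$. By Proposition 6, the lightest regret-equal stable matching has weight less than $\theta+n\Omega$ if and only if $C$ is satisfiable.

If $C$ is a branching program, then $\Omega=O^*(N^3)$. So we can choose $\Gamma=O^*(1)$ large enough that $2\Omega\le n^3$. If $C$ is a circuit, then $\lambda=O^*(1)$. In either case, an algorithm with the stated running time would decide satisfiability in time
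$$O^*(N^{1+2\gamma-\varepsilon})=O^*\big(2^{(1-\varepsilon/(1+2\gamma))k}\big).$$
This contradicts Hypothesis B in part 1 and Hypothesis C in part 2. ∎
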